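# Independent component analysis from a few projections per snapshot, At what price?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comon's algorithm for independent component analysis (ICA) examines two outputs at a time, at a cost that he put at $N^4$ to $N^5$ operations for $N$ sources. We ask how much a better choice of outputs could save. The mixtures considered are real and standardized. An algorithm may evaluate at most $k$ linear projections of each snapshot, chosen adaptively, and has unlimited computing power.

For uniform sources in Gaussian noise of equal power, mixed by a uniformly random orthogonal matrix, it is proved that $N^4/k^3$ snapshots are needed, up to logarithmic factors, before any output draws from one source a share of its power much larger than $(k+\log N)/N$. For fixed $k$ the exponent is exact. With one projection per snapshot and $N^4$ snapshots, again up to logarithms, an algorithm separates all the sources, provided they are sub-Gaussian with kurtoses bounded away from zero. If the projections are fixed in advance, the worst-case data length is of exact order $N^5/k^4$, and adaptive selection of sensors does not reduce it. The exponents of $N$ become $r$ and $r+1$ when the first non-Gaussian cumulant has order $r\ge3$.

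*Key words:* Independent components; Pairwise processing; High-order statistics; Adaptive measurements; Lower bounds

## 1. Introduction

### 1.1. Problem description

Let $T$ independent snapshots follow the model

$$y(t)=Mx(t),\qquad 1\le t\le T. \tag{1.1}$$

The $N$ components of $x$ are real and independent, with zero mean and unit variance. The data are taken to be already standardized, so that $M$ is an unknown orthogonal matrix, with columns $m_1,\dots,m_N$. One seeks an orthogonal matrix $Q$ such that $QM$ is close to a signed permutation.

Comon [6] computes $Q$ as a product of plane rotations, each obtained from samples of only two outputs $w^{\mathsf T}y$. His operation count is essentially the number of output samples evaluated. It is of order $N^4$ in the most favourable case he considers, with $\sqrt N$ sweeps and $N^{3/2}$ samples per pair [6, Section 4.3]. One may hope to lower this figure by changing the contrast, the order of the pairs, or the rule that selects the next outputs.

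We show that no such change lowers the exponent as long as each snapshot is used a bounded number of times, and that the exponent can be reached. The table gives the worst-case data length for sub-Gaussian sources with kurtoses bounded away from zero.

| Access to each snapshot | Order of the data length | Reference |
|---|---|---|
| Whole snapshot | $N$ | [1] |
| $k$ adaptive projections, $k$ fixed | $N^4$, up to logarithms | Theorems 7, 13 |
| $k$ projections fixed in advance | $N^5/k^4$ | Theorems 9, 14 |
| $k\ge4$ sensors, selected adaptively | $N^5/k^4$ | Theorems 9, 14 |

The batch form of Comon's algorithm uses every snapshot for every pair, so its access to the data is that of the first line. Our bounds place no new constraint on it. They show that heavy reuse of snapshots is necessary for any method that goes below the exponent 4.

### 1.2. Organization of the paper

Section 2 computes the derivative of the likelihood along a plane rotation of the sources. Section 3 derives the lower bounds, and Section 4 gives the algorithms that match them. The proofs are gathered in the appendix.

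### 1.3. Related works

Auddy and Yuan [1] proved that order $N$ whole snapshots are necessary and sufficient for ICA, and that about $N^2$ are needed by low-degree polynomial estimators. Ricci et al. [13] showed that FastICA needs order $N^4$ snapshots to find a single non-Gaussian direction from a random start. That result concerns one algorithm.

Two works are closest to our lower bound. Dudeja and Hsu [7] treat one weakly non-Gaussian direction of order $r$. They bound from below the product of data length, number of passes and memory by about $N^{\lceil (r+1)/2\rceil}$. Their algorithms are restricted by memory rather than by projections. Huang et al. [11] maximize a polynomial $\sum_j\lambda_j(m_j^{\mathsf T}w)^r$ from adaptively chosen values in additive noise. Up to logarithms, they place the regret between $\sqrt{N^rT}$ and this quantity times the square root of the rank. The exponent $r$ thus appears there, for the search of one direction.

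The present problem differs in two ways. An output sample carries information through its whole distribution. Moreover, all $N$ directions are non-Gaussian, and making one source Gaussian does not hide its direction, since the other columns determine it. We know of no earlier determination of the last three lines of the table.

Several tools are borrowed. Integration by parts against a prior is the principle of the van Trees inequality [8], which was applied to constrained observations in [3]. Simchowitz et al. [14] control adaptive queries to a spiked matrix by truncating on the event that past queries are poorly aligned with the spike. Recursive splitting of the sources is due to Vempala and Xiao [15], and our sign iteration is of Newton–Schulz type [10]. Theorem 14 combines the estimator of [1] with the sampling device of [5]. For principal components from a few coordinates per snapshot, see [9].

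### 1.4. Applications

The model describes an array with $N$ sensors and only $k$ receiver chains. The chains may be fed by steerable combiners or by switches. For fixed $k\ge4$, the results say that steering saves a factor of about $N$ in integration length, and that adaptive switching saves at most a constant factor over random switching. Selection of sensors also covers data analysis in which only $k$ variables can be measured on each individual.

### 1.5. Preliminary observations

Throughout, $N\ge3$, $1\le k\le N$, and the order $r\ge3$ is fixed. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $r$, on the bound $b$ in Definition 2 and on the law in Definition 3.

**DEFINITION 1.** A *$k$-projection algorithm* proceeds by steps. At each step it chooses an index $t$ and a unit vector $w$, as measurable functions of the previous answers and of an independent random seed, and receives $w^{\mathsf T}y(t)$. Each index is chosen at most $k$ times, in any order. The algorithm finally returns an orthogonal matrix $Q$.

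It is *open-loop* if its choices do not depend on the answers. It is *selecting* if every $w$ is a coordinate vector.

Performance is measured on $G=QM$ by

$$\Phi=\frac1N\sum_{i,j}G_{ij}^4 . \tag{1.2}$$

This index equals 1 exactly for signed permutations. Its mean is $3/(N+2)$ for a random guess.

**DEFINITION 2.** The class $\mathcal C_r(b)$ consists of the source vectors whose components have null cumulants of orders $3,\dots,r-1$, have cumulants $\kappa_j$ of order $r$ with $|\kappa_j|\ge1/b$, and satisfy $\|x_j\|_q\le b\sqrt q$ for all $q\ge2$.

The $\kappa_j$ are unknown and may have different signs. For $r=4$, the proofs of the upper bounds do not use the vanishing of the skewness.

**DEFINITION 3.** In a *reference model of order $r$*, the matrix $M$ is uniformly distributed on the orthogonal group, and $x_j=(u_j+g_j)/\sqrt2$. The $g_j$ are standard Gaussian, and $M$, the $u_j$ and the $g_j$ are independent. The $u_j$ have a common standardized law, known to the algorithm, such that

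$$E[uF(u)]=E[F'(u)]+E[R(u)F^{(r-1)}(u)] \tag{1.3}$$

for some bounded function $R$ and all bounded smooth $F$ with bounded derivatives.

**PROPERTY 4.** *For every $r\ge3$ there is a reference model whose sources belong to $\mathcal C_r(b)$ for all large enough $b$. For $r=4$, one may take $u$ uniform on $[-\sqrt3,\sqrt3]$.*

Lower bounds in a reference model are therefore worst-case bounds over these classes.

## 2. Statements related to the likelihood

In Sections 2 and 3 the data follow a reference model. We condition on the seed, so that the algorithm is deterministic.

### 2.1. A martingale representation

We may orthonormalize the vectors applied to a given snapshot, drop redundant steps and add dummy steps at the end. Each snapshot then receives exactly $k$ orthonormal vectors. Open-loop and selecting algorithms keep their type.

If step $i$ uses $(t_i,w_i)$, its answer multiplied by $\sqrt2$ is

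$$z_i=w_i^{\mathsf T}Mu(t_i)+\nu_i .$$

By orthonormality, $\nu_i$ is standard Gaussian and independent of $M$, of all the $u(t)$, and of $\nu_1,\dots,\nu_{i-1}$. We may thus write $\nu_i=B(i)-B(i-1)$, where $B$ is a Brownian motion independent of $M$ and $u$.

For $\tau\in(i-1,i]$, let $a(\tau)=M^{\mathsf T}w_i$, a unit vector, and let $1_t(\tau)$ be the indicator of $t_i=t$. Define

$$U^t_j(\tau)=\int_0^\tau 1_t\,a_j\,dB,\qquad P^t_{jl}(\tau)=\int_0^\tau 1_t\,a_ja_l\,d\tau',\qquad A_j^t=(U_j^t)^2+P^t_{jj}. \tag{2.1}$$

At an integer time, let the rows of $W_t$ be the vectors applied so far to snapshot $t$, let $\nu^t$ collect the corresponding noises, and put $b_j=W_tm_j$. Then $U_j^t=b_j^{\mathsf T}\nu^t$ and $P_{jl}^t=b_j^{\mathsf T}b_l$. Thus $P_{jj}^t$ is the power that source $j$ contributes to the outputs read on this snapshot. The superscript $t$ is omitted when possible.

The Wick product $:U_{j_1}\cdots U_{j_n}:$ is the derivative of $\exp(\lambda^{\mathsf T}U-\lambda^{\mathsf T}P\lambda/2)$ with respect to $\lambda_{j_1},\dots,\lambda_{j_n}$ at $\lambda=0$. For $n\le r$,

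$$|:U_{j_1}\cdots U_{j_n}:|\le C\prod_sA_{j_s}^{1/2},\qquad d:U_{j_1}\cdots U_{j_n}:\;=\sum_s:\prod_{s'\ne s}U_{j_{s'}}:\,dU_{j_s}. \tag{2.2}$$

The inequality follows from $P_{jl}^2\le P_{jj}P_{ll}$. The identity is Itô's formula for the exponential, differentiated in $\lambda$.

We use the Burkholder–Davis–Gundy inequality in the following form [4, 12]. Let $Z$ be a continuous local martingale in a Euclidean space, with $Z(0)=0$, and let $\langle Z\rangle$ be the sum of the quadratic variations of its components. For $q\ge2$, with a constant independent of the dimension,

$$\big\|\sup|Z|\big\|_q\le C\sqrt q\,\big\|\langle Z\rangle^{1/2}\big\|_q. \tag{2.3}$$

### 2.2. The score of a plane rotation

For $j\ne l$, let $X_{jl}$ denote differentiation along the rotation of columns $j$ and $l$ of $M$. Thus $X_{jl}m_j=m_l$, $X_{jl}m_l=-m_j$, and the other columns are fixed. The answers are held fixed in this differentiation, and so are the choices of the algorithm.

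Let $L_i$ be the density of $(z_1,\dots,z_i)$ given $M$, and put $S_{jl}(i)=X_{jl}\log L_i$.

**LEMMA 5.** *Define $Z_{jl}=\sum_t\Xi^t_{jl}$, where*

$$\Xi^t_{jl}=R(u_j(t)):(U^t_j)^{r-1}U^t_l:\;-\;R(u_l(t)):(U^t_l)^{r-1}U^t_j:. \tag{2.4}$$

*Then $S_{jl}(i)=E[Z_{jl}(i)\mid M,z_1,\dots,z_i]$.*

Only products of degree $r$ remain in (2.4). They are small as long as every source contributes little power.

**LEMMA 6.** *Let $\Psi(M,z_1,\dots,z_i)$ be bounded, and Lipschitz in $M$ uniformly in the answers. Then*

$$E[X_{jl}\Psi]=-E[\Psi\,S_{jl}(i)]. \tag{2.5}$$

## 3. Lower bounds

### 3.1. Arbitrary projections

**THEOREM 7.** *In a reference model of order $r$, consider any $k$-projection algorithm with*

$$T\le\frac{c\,N^r}{k^{r-1}(\log N)^{2r-1}}. \tag{3.1}$$

*With probability at least $1-N^{-2}$, every vector $w$ that it applies, and every row $w^{\mathsf T}$ of $Q$, satisfies*

$$\max_j\,(w^{\mathsf T}m_j)^2\le C\,\frac{k+\log N}{N}.$$

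*On this event, $\Phi\le C(k+\log N)/N$.*

For fixed $k$, a random unit vector reaches the same order $\log N/N$. Hence not even one source is extracted.

The proof compares two influences on the column $m_j$. The uniform prior opposes a contribution of power $\theta$ with a force of order $N\sqrt\theta$. The data push with a force given by the score. The next lemma bounds the latter until the first time some source stands out. Put

$$q=\lceil(r+4)\log N\rceil,\qquad\theta=\frac{100(k+2q)}N,\qquad D_i=\max_{t,j}P^t_{jj}(i)^{1/2}. \tag{3.2}$$

**LEMMA 8.** *Suppose $T\le N^r$, and let $S_j(i)$ be the vector $(S_{jl}(i))_{l\ne j}$. Then*

$$\big\|\,|S_j(i)|\,1_{\{D_i<2\sqrt\theta\}}\big\|_{2q}^2\le C\,q^{r+1}\theta^{r-1}kT .$$

### 3.2. Open-loop and selecting algorithms

A further factor $N/k$ appears when the projections cannot be steered by the data.

**THEOREM 9.** *In a reference model of order $r$, every $k$-projection algorithm that is open-loop or selecting satisfies*

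$$E\Phi\le\max\Big\{\frac6N,\ \frac{\xi}{1+\xi}\Big\},\qquad \xi=C\,\frac{Tk^r}{N^{r+1}} .$$

*In particular, for $N>12$ and $0<\varepsilon\le1/2$, reaching $E\Phi\ge1-\varepsilon$ requires $T\ge cN^{r+1}/(k^r\varepsilon)$.*

### 3.3. Link with pairwise processing

Comon's fourth-order contrast is the sum of the squared output kurtoses [6, Theorem 16]. For identically distributed sources, its ratio to its maximum is $N^{-1}\sum_i(\sum_jG_{ij}^4)^2$, which is at most $\max G_{ij}^4$. Also, an algorithm cannot touch more snapshots than it evaluates output samples. Theorem 7 therefore gives the following statement.

**COROLLARY 10.** *Consider the reference model with uniform $u$. Suppose an algorithm processes pairs of outputs, uses each snapshot for a bounded number of pairs, and evaluates at most $cN^4/\log^7N$ output samples in all. With probability at least $1-N^{-2}$, its final contrast is at most $C(\log N/N)^2$ times the maximum. Here the constants also depend on the bound on reuse.*

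For example, with a fresh block of data for each pair and $1+\sqrt N$ sweeps, the blocks must have length at least $cN^{3/2}/\log^7N$, however the angles are chosen. More generally, Theorem 7 shows that a successful algorithm evaluating $N^{4-\alpha}$ output samples must be allowed to read a snapshot at least $N^{\alpha/3}$ times, up to logarithms.

## 4. Algorithms that reach the bounds

In this section $M$ is any orthogonal matrix, and the sources belong to $\mathcal C_r(b)$, with $r$ and $b$ known.

### 4.1. Termwise products

Theorem 7 charges about $N^r$ snapshots for the first source. We now obtain all $N$ sources at that price. The set of sources is split recursively, so that the expensive early work is shared.

Let $K(w_1,\dots,w_r)=\sum_j\kappa_j\prod_s m_j^{\mathsf T}w_s$ be the cumulant tensor of $y$, and write $K(w)=K(w,\dots,w)$. The numbers $\lambda_j=|\kappa_j|^{1/(r-2)}$ lie in a known interval $[\lambda_-,\lambda_+]$ with $\lambda_->0$. The *hidden coordinates* of a vector $v$ are

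$$\tilde v_j=\lambda_j\,m_j^{\mathsf T}v .$$

Put $d=2r-4$ and define

$$v*h=K\big(v,\dots,v,K(v,\dots,v,h,\cdot),\cdot\big).$$

Each contraction multiplies the hidden coordinates termwise and introduces the sign of $\kappa_j$. The signs cancel after two contractions, so $v*h$ has hidden coordinates $\tilde v_j^{\,d}\,\tilde h_j$.

**LEMMA 11.** *Let the hidden coordinates of $v$ and $h$ be at most 2 in modulus. Let $\rho=\max(|v|,|h|,1)$ and $0<\delta\le1$. Using one projection on each of at most*

$$C\,N^{r-1}\rho^2\delta^{-2}(\log N)^{2r+1}$$

*fresh snapshots, one can estimate $v*h$ to within $\delta\rho/\sqrt N$ in every hidden coordinate, with probability at least $1-N^{-5}$.*

The products $v*v$ and $v*(v*v)$ allow the following polynomials to be applied to all hidden coordinates at once:

$$F_1(x)=x+\frac{x-x^{d+1}}d,\qquad F_2(x)=\frac{(2d+1)x^{d+1}-(d+1)x^{2d+1}}d. \tag{4.1}$$

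Both fix $0$ and $\pm1$. The first repels from $0$ and attracts to $\pm1$. The second attracts to all three points, and is used to correct errors.

### 4.2. Recursive splitting

**ALGORITHM 12.** Given $\varepsilon$, set $L=\lceil C\log N\rceil$, $\eta=c/\log N$ and $\delta=c'\varepsilon/\log N$, with $c'$ small compared with $c$. All products are estimated by Lemma 11. To *clean* a vector means to apply $F_2$ to it $L$ times.

1. Build vectors $v_0,\dots,v_L$ separately, as follows. Start from 0 and run $L$ rounds. In each round, add $\eta$ times a fresh standard Gaussian vector, then apply $F_1$ $L$ times. The list $(v_0,\dots,v_L)$ is the root of a tree.
2. For $\ell=1,\dots,L$, replace each current list by at most two children. For each of the two signs:
   - (a) clean $(v_0\pm v_\ell)/2$, and call the result $h$;
   - (b) if $|h|<1/(2\lambda_+)$, create no child;
   - (c) otherwise, create the list of the cleaned vectors $h*v_0,\dots,h*v_L$.
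3. Normalize the first vector of each final list, and use these vectors as the rows of a matrix. Return a nearest orthogonal matrix $Q$ in Frobenius norm.

If the budget below is exhausted, or if step 3 does not produce $N$ unit vectors, return the identity.

**THEOREM 13.** *Let $M$ be orthogonal, let the sources belong to $\mathcal C_r(b)$, and let $1/N\le\varepsilon\le c$. Algorithm 12 is a polynomial-time 1-projection algorithm. With a budget of*

$$T=C\,\varepsilon^{-2}N^r(\log N)^{2r+6}$$

*snapshots, it achieves $\Phi\ge1-C\varepsilon^2$ with probability at least $1-C/N$.*

### 4.3. The open-loop case

**THEOREM 14.** *For every $k$ and $T$, there is an open-loop $k$-projection algorithm with the following property. For every orthogonal $M$ and all sources in $\mathcal C_r(b)$,*

$$1-\Phi\le C\,\frac{N^{r+1}}{k^rT}$$

*with probability at least $1-e^{-N}$. If $k\ge r$, the algorithm is also selecting.*

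This matches Theorem 9 without logarithmic loss. The estimator involves an exhaustive search, and is not claimed to run in polynomial time.

## 5. Conclusions

With a bounded number of projections per snapshot, fourth-order ICA has a worst-case data length of exponent 4 when the projections are adaptive, and 5 when they are fixed in advance. In the adaptive case, finding one source is as costly as finding them all, up to logarithms. No change of contrast or sweeping rule brings pairwise processing below Comon's figure $N^4$ by more than logarithmic factors, unless snapshots are reused many times.

The exact dependence on $k$ in the adaptive case remains open when $k$ grows like a power of $N$ with exponent below 1. The lower bounds use the Gaussian part of the reference sources, so particular laws, such as noiseless discrete ones, may be easier. Complex data and the estimation of the standardizing transform have not been treated.

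## 6. Appendix A

### A.1. Proof of Property 4

For $u$ uniform, take $R(u)=-(3-u^2)^2/24$. One integration by parts gives $E[uF]=E[\tfrac12(3-u^2)F']$. Now $\tfrac12(3-u^2)-1=R''$, and both $R$ and $R'$ vanish at $\pm\sqrt3$. Two more integrations give (1.3) with $r=4$. The sources are symmetric and sub-Gaussian, with kurtosis $-0.3$.

For general $r$, let $\gamma$ be the standard Gaussian density. Choose a smooth, compactly supported $\zeta$ with $\int\zeta\ne0$ and $|\zeta^{(r)}|\le\gamma/2$. The density $f=\gamma+\zeta^{(r)}$ is sub-Gaussian. Its moments agree with the Gaussian ones below order $r$ and differ at order $r$. Moreover,

$$uf+f'=\big(u\zeta'-(r-1)\zeta+\zeta''\big)^{(r-1)}.$$

Since $E[uF-F']=\int F\,(uf+f')$, relation (1.3) holds with the bounded function $R=(-1)^{r-1}(u\zeta'-(r-1)\zeta+\zeta'')/f$. □

### A.2. Proofs of Lemmas 5 and 6

The first $i$ answers determine the matrices $W_t$ and the subvectors $z^t$ of answers obtained on each snapshot. Let $\gamma$ denote the standard Gaussian density in any dimension. Given $M$ and $u$, the answers have density $\prod_t\gamma(z^t-W_tMu(t))$. Hence

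$$L_i=\prod_tf_t,\qquad f_t=E_u\,\gamma\Big(z^t-\sum_jb_ju_j\Big).$$

Given $M$ and the answers, $u(t)$ has density $\gamma(z^t-W_tMu)/f_t$ with respect to its prior law.

Put $\partial_j=-b_j^{\mathsf T}\nabla$. On functions of $z^t-\sum b_ju_j$, this operator acts as differentiation in $u_j$. Since $X_{jl}b_j=b_l$ and $X_{jl}b_l=-b_j$,

$$X_{jl}f_t=E_u[u_j\,\partial_l\gamma-u_l\,\partial_j\gamma].$$

Apply (1.3) in $u_j$ to the first term and in $u_l$ to the second. The two terms $\partial_j\partial_l\gamma$ cancel, leaving

$$X_{jl}f_t=E_u\big[R(u_j)\,\partial_j^{r-1}\partial_l\gamma-R(u_l)\,\partial_l^{r-1}\partial_j\gamma\big].$$

The identity $\gamma(\nu^t-\sum\lambda_jb_j)=\gamma(\nu^t)\exp(\lambda^{\mathsf T}U-\lambda^{\mathsf T}P\lambda/2)$ shows that

$$\partial_{j_1}\cdots\partial_{j_n}\gamma=\;:U_{j_1}\cdots U_{j_n}:\gamma .$$

Thus $X_{jl}f_t/f_t$ is the conditional mean of $\Xi_{jl}^t(i)$. Summing over $t$ proves Lemma 5.

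For fixed answers, invariance of the uniform measure gives $\int X_{jl}(\Psi L_i)\,dM=0$. Integrate this over the answers. Fubini's theorem applies because $S_{jl}(i)$ is integrable, by Lemma 5, (2.2) and (2.3). This proves Lemma 6. □

### A.3. Proof of Lemma 8

Stop all processes at the first time that some $P^t_{ll}$ reaches $4\theta$. On the event $D_i<2\sqrt\theta$, this time is later than $i$. The event is determined by $M$ and the first $i$ answers. By Lemma 5 and Jensen's inequality, it suffices to bound the stopped vector martingale $Z_j=(Z_{jl})_{l\ne j}$.

For the stopped processes, define

$$\Gamma=\max_{t,l}\sup_\tau A_l^t,\qquad \Lambda=\max_t\sup_\tau\sum_lA_l^t .$$

Each $U^t_l$ has quadratic variation at most $4\theta$. Each vector $U^t$ has total quadratic variation at most $k$. The maxima run over at most $NT\le e^q$ terms, which costs a bounded factor in $L^{rq}$. Hence (2.3) gives

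$$\|\Gamma\|_{rq}\le Cq\theta,\qquad\|\Lambda\|_{rq}\le Cqk. \tag{A.1}$$

At any time, only one snapshot is being read. By (2.2), the integrand of $Z_{jl}$ with respect to $dB$ is then bounded in modulus by

$$C\,\Gamma^{(r-2)/2}\big(|a_l|A_j^{1/2}+|a_j|A_l^{1/2}\big).$$

Since $|a|=1$, the sum of the squares over $l$ is at most $C\Gamma^{r-2}(\Gamma+a_j^2\Lambda)$. A snapshot is read during a total time at most $k$, over which $a_j^2$ has integral $P^t_{jj}\le\Gamma$. Therefore

$$\langle Z_j\rangle\le CT\,\Gamma^{r-1}(k+\Lambda).$$

Hölder's inequality and (A.1) give $\|\langle Z_j\rangle\|_q\le CTq^r\theta^{r-1}k$. Applying (2.3) with exponent $2q$ completes the proof. □

### A.4. Proof of Theorem 7

We have $\theta\le Ck\log N/N$. If $c$ is small enough in (3.1), then $kT\le N^r$, and Lemma 8 gives

$$\big\|\,|S_j(i)|\,1_{\{D_i<2\sqrt\theta\}}\big\|_{2q}\le N\sqrt\theta/10 \tag{A.2}$$

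for all $i$ and $j$.

Fix $i$ and $j$. Let $W$ be any matrix with $k'\le k$ orthonormal rows that is determined by the first $i$ answers, and put $p=|Wm_j|^2$. We claim that

$$\Pr\{D_i\le\sqrt\theta,\ p>\theta\}\le e^{-q}. \tag{A.3}$$

Put $\pi_l=(Wm_j)^{\mathsf T}Wm_l$. The matrix $M^{\mathsf T}W^{\mathsf T}WM$ is an orthogonal projector of rank $k'$. With sums over $l\ne j$, it follows that

$$X_{jl}\,p=2\pi_l,\qquad\sum_lX_{jl}\pi_l=\sum_l\big(|Wm_l|^2-p\big)=k'-Np,\qquad\sum_l\pi_l^2=p-p^2\le p. \tag{A.4}$$

Introduce the cutoff

$$\chi=\min\{1,\ \max(0,\ 2-D_i/\sqrt\theta)\}.$$

For fixed answers, $D_i$ is the maximum of finitely many functions $|W_tm_n|$. Each of them has a gradient $(X_{jl})_{l\ne j}$ of norm at most 1. For $n=j$ this follows from (A.4). For $n\ne j$, only $l=n$ contributes, with modulus at most $|W_tm_j|\le1$. Hence $\chi$ is Lipschitz and

$$\sum_l(X_{jl}\chi)^2\le1/\theta\quad\text{almost everywhere}.$$

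Apply Lemma 6 to $\Psi=\chi^{2q}p^{q-1}\pi_l$, and sum over $l\ne j$. By (A.4) and the Cauchy–Schwarz inequality,

$$N\,E[\chi^{2q}p^q]\le(k+2q)\,E[\chi^{2q}p^{q-1}]+E\Big[\chi^{2q-1}p^{q-1/2}\Big(\frac{2q}{\sqrt\theta}+|S_j(i)|\,1_{\{\chi>0\}}\Big)\Big].$$

Let $\alpha=\|\chi\sqrt p\|_{2q}$. Hölder's inequality and (A.2) yield

$$N\alpha^2\le k+2q+\alpha\Big(\frac{2q}{\sqrt\theta}+\frac{N\sqrt\theta}{10}\Big).$$

Since $k+2q=N\theta/100$, the number $x=\alpha/\sqrt\theta$ satisfies $x^2\le0.01+0.11x$, so $x<1/2$. On the event in (A.3) we have $\chi=1$. By Markov's inequality, its probability is at most $x^{2q}\le e^{-q}$. This proves the claim.

For $0\le i<kT$, apply (A.3) to the matrix of the vectors used on snapshot $t_{i+1}$ up to and including step $i+1$. For $i=kT$, apply it to each row of $Q$. Since $D_0=0$, these events cover the first step at which $D_i$ exceeds $\sqrt\theta$. If there is no such step, they cover any violation by a row of $Q$. Their total probability, over all $j$, is at most

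$$(kT+N)Ne^{-q}\le N^{-2}.$$

Finally, each vector applied before orthonormalization lies in the row space of some $W_t$, so it obeys the same bound. □

### A.5. Proof of Theorem 9

All processes are taken at the final time. Let $\mathcal I=\sum_{j<l}ES_{jl}^2$.

*Bound on $\mathcal I$.* For different $t$, the martingales $\Xi_{jl}^t$ have integrands with disjoint supports in time, so they are orthogonal. Lemma 5 and (2.2) give

$$\mathcal I\le C\sum_tE\Big[\Big(\sum_lA^t_l\Big)\sum_j(A_j^t)^{r-1}\Big].$$

Put $n=2r-2$. By (2.3), $\|\sum_lA_l\|_2\le Ck$ and $EA_j^n\le C\,EP_{jj}^n$. Two applications of the Cauchy–Schwarz inequality then give

$$\mathcal I\le Ck\sum_t\Big(N\,E\sum_j(P^t_{jj})^n\Big)^{1/2}.$$

By convexity,

$$\sum_j(P^t_{jj})^n\le k^{n-1}\sum_{i:\,t_i=t}H(M^{\mathsf T}w_i),\qquad H(a)=\sum_ja_j^{2n}.$$

For an open-loop algorithm, $M^{\mathsf T}w_i$ is uniform on the sphere, so $EH\le CN^{1-n}$.

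For a selecting algorithm, $M^{\mathsf T}w_i$ is a row of $M$. The function $H^{1/(2n)}$ is 1-Lipschitz and bounded by 1 on the sphere. By concentration on the sphere [16, Chapter 5], it exceeds its mean by $N^{1/(2n)-1/2}$ with probability at most $2\exp(-cN^{1/n})$. A union bound shows that the maximum of $H$ over the rows of $M$ also has mean at most $CN^{1-n}$.

In both cases,

$$\mathcal I\le C\,Tk^rN^{2-r}. \tag{A.5}$$

*From $\mathcal I$ to $\Phi$.* Let $\varphi_i=\sum_jG_{ij}^4$ and $\bar\Phi=E\Phi$. Direct differentiation gives

$$X_{jl}(N\Phi)=4\sum_i\big(G_{ij}^3G_{il}-G_{il}^3G_{ij}\big),\qquad\sum_{j<l}X_{jl}^2(N\Phi)=4N\big(3-(N+2)\Phi\big).$$

The first expression equals $4(V^{\mathsf T}G-G^{\mathsf T}V)_{jl}$, where $V_{ij}=G_{ij}^3-\varphi_iG_{ij}$. Since $G$ is orthogonal,

$$\sum_{j<l}\big(X_{jl}(N\Phi)\big)^2\le32\sum_{i,j}V_{ij}^2=32\sum_i\Big(\sum_jG_{ij}^6-\varphi_i^2\Big)\le32\sum_i\varphi_i(1-\varphi_i).$$

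By concavity, the mean of the right side is at most $32N\bar\Phi(1-\bar\Phi)$. Apply Lemma 6 to $\Psi=X_{jl}(N\Phi)$, sum over $j<l$, and use the Cauchy–Schwarz inequality:

$$16N^2\big((N+2)\bar\Phi-3\big)^2\le32N\,\bar\Phi(1-\bar\Phi)\,\mathcal I .$$

If $\bar\Phi\ge6/N$, the left side is at least $4N^4\bar\Phi^2$. Hence $\bar\Phi\le(1-\bar\Phi)\,8\mathcal I/N^3$, and (A.5) gives the theorem. □

### A.6. Proof of Lemma 11

We use the Marcinkiewicz–Zygmund inequality: for independent centred variables $Y_i$ and $q\ge2$,

$$\Big\|\sum Y_i\Big\|_q^2\le Cq\sum\|Y_i\|_q^2. \tag{A.6}$$

It implies $\|w^{\mathsf T}y\|_q\le Cq$ for every unit vector $w$.

In $\mathcal C_r(b)$ we have $K(w)=|w|^rE\,\mathrm{He}_r(w^{\mathsf T}y/|w|)$, where $\mathrm{He}_r$ is the Hermite polynomial of degree $r$. Given unit vectors $w_1,\dots,w_r$, draw independent uniform signs $\sigma_s$ and put $w=\sum\sigma_sw_s$. By polarization,

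$$\frac{\sigma_1\cdots\sigma_r}{r!}\,|w|^r\,\mathrm{He}_r(w^{\mathsf T}y/|w|), \tag{A.7}$$

taken as 0 if $w=0$, is an unbiased estimate of $K(w_1,\dots,w_r)$. It uses one projection and has $L^q$ norm at most $Cq^r$.

Let $w_r$ run through the coordinate vectors, and average $n$ independent estimates for each. This estimates $K(w_1,\dots,w_{r-1},\cdot)$ from $Nn$ snapshots. By (A.6), each hidden coordinate of the error has $L^q$ norm at most $Cq^{r+1/2}/\sqrt n$. Take $q=7\log N$. By Markov's inequality, all these coordinates are at most $C(\log N)^{r+1/2}/\sqrt n$, except with probability $N^{-6}$.

For arguments of norm at most $C\rho$, homogeneity multiplies the error by at most $C\rho^{r-1}$. The choice

$$n=\big\lceil CN\rho^{2r-4}\delta^{-2}(\log N)^{2r+1}\big\rceil$$

makes it at most $c\delta\rho/\sqrt N$.

Use this procedure for both contractions in $v*h$. The estimated inner vector has norm at most $C\rho$, because the hidden coordinates of $v$ are bounded. The outer contraction multiplies its error by at most $2^{r-2}$ in each coordinate. Finally $\rho^2\le CN$ and $r\ge3$, so $N^2\rho^{2r-4}\le CN^{r-1}\rho^2$. □

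### A.7. Proof of Theorem 13

Choose a constant $\beta\in(0,1/2)$ such that $(1+\beta)^{d+1}\le3/2$, that $|F_1'|\le1/4$ within $\beta$ of $\pm1$, and that $|F_2'|\le1/4$ within $\beta$ of $0$ and $\pm1$.

We analyse an ideal run, in which any estimate violating Lemma 11 is replaced by the exact product. We also discard the event that a Gaussian perturbation has a hidden coordinate larger than $\beta/2$ in modulus. That event has probability at most $C/N$. The analysis shows that the ideal run uses at most $CN\log^3N$ products, so the real run agrees with it except with probability $C/N$.

Suppose the hidden coordinates of $v$ are at most $1+\beta$ in modulus. By Lemma 11, an application of $F_1$ or $F_2$ then errs in each hidden coordinate by at most

$$C\delta\max(|v|,1)/\sqrt N. \tag{A.8}$$

For $e\in\{0,\pm1\}^N$, let $s(e)$ be the size of its support, or 1 if $e=0$. Say that $v$ *represents* $e$ if

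$$\max_j|\tilde v_j-e_j|\le\varepsilon\sqrt{s(e)/N}.$$

*Cleaning.* Suppose $\omega=\max_j|\tilde v_j-e_j|\le\beta\sqrt{s/N}$, where $s(e)\le s\le N$. Then $\max(|v|,1)\le C(\sqrt{s(e)}+\omega\sqrt N)$. By (A.8), one application of $F_2$ replaces $\omega$ by at most

$$\frac\omega4+C\delta\Big(\sqrt{s(e)/N}+\omega\Big)\le\frac\omega2+\frac\varepsilon4\sqrt{s(e)/N}.$$

The hypothesis is preserved, and after $L$ applications the vector represents $e$. All the products used have $\rho^2\le Cs$.

*Step 1.* Here (A.8) is at most $\sigma=C\delta$. Put $\eta_0=\lambda_-\eta/100$. We choose $c'$ so that $\sigma\le\min(\varepsilon/2,\ \beta/4,\ \beta\eta_0/(2d))$. Since $|F_1|\le1$ on $[-1-\beta,1+\beta]$, all hidden coordinates stay in this interval.

For $\eta_0\le x\le1-\beta$ we have

$$F_1(x)-\sigma\ge\big(1+\beta/(2d)\big)x .$$

Within $\beta$ of 1, a step divides the distance to 1 by at least four and adds at most $\sigma$. The same holds for negative $x$. So a coordinate of modulus at least $\eta_0$ after a perturbation ends the round within $2\sigma$ of its sign. Later perturbations leave it within $\beta$ of that sign, and it ends every later round in the same state.

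Given the past, a perturbed coordinate falls in $(-\eta_0,\eta_0)$ with probability at most $0.01$. Hence, except with probability $C/N$, each $v_i$ represents a vector $f_i\in\{\pm1\}^N$.

The first perturbation used for $v_\ell$ has independent symmetric hidden coordinates, and fixes $f_{\ell j}$ whenever its $j$th coordinate has modulus at least $\eta_0$. So for $j\ne l$, given the earlier vectors, it forces

$$f_{\ell j}f_{0j}\ne f_{\ell l}f_{0l}$$

with probability at least $0.99^2/2$. Except with probability $C/N$, the $N$ words $(f_{\ell j}f_{0j})_{1\le\ell\le L}$ are therefore distinct.

*Step 2.* We show by induction that the current lists correspond to the non-empty sets $I$ of a partition of $\{1,\dots,N\}$, and that in the list of $I$ each $v_i$ represents $f_i1_I$. This holds at the root.

Let $s=|I|$ and $I_\pm=\{j\in I:f_{\ell j}=\pm f_{0j}\}$. The hidden coordinates of $(v_0\pm v_\ell)/2$ are within $\varepsilon\sqrt{s/N}$ of $f_01_{I_\pm}$. After cleaning, $h$ represents this vector.

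If $I_\pm$ is empty, then $|h|\le\varepsilon/\lambda_-$. Otherwise $|h|\ge(1-\varepsilon)/\lambda_+$. Test (b) thus removes exactly the empty sets. The estimate of $h*v_i$ has hidden coordinates within $C\varepsilon\sqrt{s/N}$ of $f_i1_{I_\pm}$. Since $C\varepsilon\le\beta$, cleaning restores the induction hypothesis.

*Cost.* A list of size $s$ requires $CL^2$ products, each with $\rho^2\le Cs$. The sizes add up to $N$ on each of the $L$ levels. Step 1 uses $CL^3$ products with $\rho^2\le CN$. By Lemma 11, the total number of snapshots is at most

$$CL^3N^r\delta^{-2}(\log N)^{2r+1}\le C\varepsilon^{-2}N^r(\log N)^{2r+6}.$$

*Step 3.* The words being distinct, the final sets are singletons. Each normalized vector is within $C\varepsilon$ of $\pm m_j$, with one vector for each $j$. So $Q$ is within $C\varepsilon\sqrt N$, in Frobenius norm, of a signed row permutation of $M^{\mathsf T}$. If row $i$ of $Q$ is at distance $\Delta$ from $\pm m_j$, then $G_{ij}^4=(1-\Delta^2/2)^4\ge1-2\Delta^2$. Summing over rows gives $\Phi\ge1-C\varepsilon^2$. □

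### A.8. Proof of Theorem 14

We first obtain from each snapshot, simultaneously for all unit vectors $v$, an unbiased estimate $Y(v)$ of $K(v)$ such that

$$EY(v)^2\le C(N/k)^r. \tag{A.9}$$

Let $e_i$ denote the coordinate vectors.

Suppose $k\ge r$, and let $n=\lfloor k/r\rfloor$. Draw $n$ independent uniform indices $i_s$ and form $\hat y=(N/n)\sum_sy_{i_s}e_{i_s}$. Make $r$ such copies with independent indices, which reads at most $k$ sensors. Let $Y(v)$ be the product of the $r$ values $v^{\mathsf T}\hat y$, minus the standard Gaussian moment of order $r$. Given $y$, the factors are independent with mean $v^{\mathsf T}y$, so $Y(v)$ is unbiased. Also,

$$E[(v^{\mathsf T}\hat y)^2\mid y]\le(v^{\mathsf T}y)^2+\frac Nn\sum_iv_i^2y_i^2 .$$

The right side has $L^r$ norm at most $CN/k$, which proves (A.9).

Suppose $k<r$. Draw $r$ independent uniform indices and estimate $K(e_{i_1},\dots,e_{i_r})$ by (A.7). Multiply the estimate by $N^rv_{i_1}\cdots v_{i_r}$. The result is unbiased, with second moment at most $CN^r$, so (A.9) holds again.

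Take a $1/(2r)$-net of the sphere with at most $(4r+1)^N$ points [16, Chapter 4]. Split the snapshots into $\lceil CN\rceil$ blocks of equal size. If there are too few snapshots for this, the theorem is trivial. At each net point, take the median of the block means of $Y(v)$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-e^{-N}$ all the medians are within

$$\omega=C\big(N^{r+1}/(k^rT)\big)^{1/2}$$

of the corresponding values $K(v)$.

Among the tensors $\hat K=\sum_i\hat\kappa_i\,q_i^{\otimes r}$, with orthonormal $q_i$ and $1/b\le|\hat\kappa_i|\le C$, choose one minimizing the largest discrepancy with the medians. Let $Q$ have rows $q_i^{\mathsf T}$. Since $K$ is a candidate, $|\hat K(v)-K(v)|\le2\omega$ on the net.

By Banach's theorem [2], the multilinear norm of a real symmetric tensor equals the maximum modulus of its polynomial on the unit sphere. The norm $\Delta$ of $\hat K-K$ therefore satisfies $\Delta\le2\omega+\Delta/2$, so $\Delta\le4\omega$.

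Contract both tensors $r-2$ times with $q_i$. The matrices

$$\sum_j\kappa_jG_{ij}^{r-2}\,m_jm_j^{\mathsf T}\qquad\text{and}\qquad\hat\kappa_i\,q_iq_i^{\mathsf T}$$

differ by at most $4\omega$ in spectral norm. We may assume $4\omega\le1/(2b)$, since otherwise the theorem is trivial. The first matrix then has an eigenvector $m_j$ whose eigenvalue $\mu$ satisfies $|\mu|\ge1/(2b)$. Apply the difference of the two matrices to $m_j$ and project orthogonally to $q_i$. This gives $|\mu|(1-G_{ij}^2)^{1/2}\le4\omega$. Every row of $G$ thus has an entry with $G_{ij}^4\ge1-128b^2\omega^2$, and the theorem follows. □
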